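\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\Ls{\mathcal{L}}
\def\Lh{\widehat{\mathcal{L}}}
\def\yt{\widetilde{y}}
\def\eps{\varepsilon}
\def\err{\mathrm{err}}
\def\one{\mathbf{1}}

\begin{document}
\title{\bf A Sharp Threshold for Learning with Noisily Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many random labels can stochastic gradient descent tolerate? We study this question in the model of Xu, Qian, Li and Jin (2021): a fraction $\gamma$ of the labels is random, the predictor has gradients bounded by $G$, and the clean square loss satisfies the Polyak--\L ojasiewicz condition with constant $\mu$. Their vanishing bound on the clean loss cannot hold, and we replace it by a sharp one. Put $\kappa=G^2/\mu$. If $\gamma<1/\kappa$, one epoch gives testing error exactly zero, except with exponentially small probability. At $\gamma=1/\kappa$ the worst-case limiting error jumps, and for $1/\kappa<\gamma<1/\sqrt\kappa$ it equals
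$\gamma^2(\kappa-1)/(\gamma^2(\kappa-1)+(1-\gamma)^2)$.
For smooth models of small Rademacher complexity, the same threshold governs exponentially many epochs. Without a complexity bound, any $\gamma>0$ can drive the error to nearly one in polynomially many epochs.
\end{abstract}

\section{Introduction}
Large training sets usually contain wrong labels, and deep networks are able to fit them~\citep{zhang}. In practice they fit the correct labels first~\citep{arpit}. This has been proved for particular models, including linear classifiers on Gaussian mixtures~\citep{liu} and wide two-layer networks on clustered data~\citep{li}, and some networks provably generalize even after fitting the noise~\citep{frei}. \citet{xu} proposed an explanation that does not depend on an architecture or an input distribution. They consider stochastic gradient descent (SGD) on the square loss under the Polyak--\L ojasiewicz (PL) condition, with $m$ clean examples and a fraction $\gamma$ of random labels. They state that one epoch reduces the clean loss to $\widetilde O(1/m)$,\footnote{$\widetilde O$ hides logarithmic factors.} and they give a sufficient condition on $\gamma$ for later epochs to do no harm. As we explain in Section~\ref{sec:pre}, the first statement is incorrect, and the proof of the second relies on the same step.

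Other general results leave the threshold undetermined. High-probability PL bounds~\citep{madden,kar,tong} require the PL condition for the objective being minimized, and the noisy objective need not satisfy it. The closest work treats noise as a gradient bias~\citep{ajalloeian,demidovich}. It bounds the expected clean loss by a floor proportional to $\gamma^2$, which gives neither a vanishing testing error nor a lower bound for random labels. Exponential decay of the testing error of SGD is known for kernel methods, where the objective is convex~\citep{pillaud,nitanda}.

In this paper we treat both phenomena of \citet{xu} in terms of one number $\kappa$, the squared gradient bound divided by the PL constant. For {\bf clean data first}, we use a subset of their assumptions to show that one epoch brings the predictor uniformly within $\gamma\kappa+o(1)$ of the clean label function. The constant $\gamma\kappa$ is optimal. When it is below one, the testing error is zero except with probability $e^{-\Omega(N)}$, where $N$ is the sample size. For the {\bf phase transition}, we prove that the worst-case threshold is exactly $\gamma=1/\kappa$, and we compute the worst-case error from there until it is worse than guessing. We then extend the threshold to exponentially many epochs under a complexity bound, and show that some such bound is necessary.

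\section{Preliminaries and Notations}\label{sec:pre}
This section fixes the model and the assumptions, and compares them with those of \citet{xu}.

An input $x\sim\P$ has clean label $y(x)\in\{-1,1\}$, and $f(x;\theta)\in\R$ is a predictor with parameter $\theta\in\R^d$. Gradients are taken in $\theta$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum over $x\sim\P$. The training set consists of $N$ independent pairs $(x_i,\yt_i)$ with $x_i\sim\P$. Independently of its input, each pair is
\begin{itemize}
\item {\it clean}, with probability $1-\gamma$: then $\yt_i=y(x_i)$;
\item {\it corrupted}, with probability $\gamma\in(0,1)$: then $\yt_i$ is an independent uniform sign.\footnote{\citet{xu} fix the number $\gamma N$ of corrupted pairs. After shuffling, this is our model conditioned on a binomial variable taking its most likely value, an event of probability at least $1/(N+1)$. Theorems~\ref{thm:first}, \ref{thm:dev} and~\ref{thm:later} therefore hold in their model with failure probabilities multiplied by $N+1$.}
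\end{itemize}
The population losses and the testing error are
\begin{gather*}
\Ls_a(\theta)=\tfrac12\E(f(x;\theta)-y(x))^2,\qquad \Ls_b(\theta)=\tfrac12\E f(x;\theta)^2,\qquad \Ls=(1-\gamma)\Ls_a+\gamma\Ls_b,\\
\err(\theta)=\Pr\nolimits_{x\sim\P}\big(y(x)f(x;\theta)\le0\big).
\end{gather*}
The training loss $\Lh(\theta)=\frac1{2N}\sum_i(f(x_i;\theta)-\yt_i)^2$ has mean $\Ls(\theta)+\gamma/2$. From a fixed $\theta_0$, SGD computes
\[
\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=(f(x_{i_t};\theta_t)-\yt_{i_t})\nabla f(x_{i_t};\theta_t).
\]
In the first epoch ($t<N$) it takes $i_t=t+1$. Afterwards the indices are independent and uniform on $\{1,\dots,N\}$. We write $\E_t$ for expectation given the steps before $t$.

\begin{ass}\label{ass:1}
There are positive constants $G,L,\mu$ such that:
\begin{itemize}
\item[(i)] each $f(x;\cdot)$ is continuously differentiable and $\|\nabla f(x;\theta)\|\le G$;
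\item[(ii)] $\nabla\Ls$ is $L$-Lipschitz;
\item[(iii)] $\min\Ls_a=0$, and the PL condition $\|\nabla\Ls_a(\theta)\|^2\ge2\mu\Ls_a(\theta)$ holds for all $\theta$.
\end{itemize}
\end{ass}
We take $L\ge\mu$, enlarging $L$ if needed, and $\mu\le G^2$, which is automatic unless $\Ls_a\equiv0$. Define
\[
\kappa=G^2/\mu\ge1,\qquad U(\theta)=\sqrt{2\kappa\Ls_a(\theta)}.
\]
An {\it instance} is a choice of $(\P,y,f,\theta_0)$. The next assumption is needed only after the first epoch.
\begin{ass}\label{ass:2}
Each $\nabla f(x;\cdot)$ is $\beta$-Lipschitz.
\end{ass}

\noindent{\bf Remark.} Besides Assumption~\ref{ass:1}, \citet{xu} assume that $f$ and the loss gradients are bounded, and that $\Ls_b$ is PL with minimum zero. Their Theorem~1 asserts $\E\Ls_a=\widetilde O(1/m)$ after one epoch. If the bounds are meant for every $\theta$, no instance satisfies these hypotheses; see also \citet{karimi26}. Indeed, for any $\theta'$ and $a>0$, a maximizer of $\Ls_a(\theta)-a(1+\|\theta-\theta'\|^2)^{1/2}$ has $\Ls_a\ge\Ls_a(\theta')$ and $\|\nabla\Ls_a\|\le a$. The PL condition then forces $\Ls_a\equiv0$. Likewise $\Ls_b\equiv0$, a contradiction.

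If the bounds are meant along the trajectory, the assertion is false. Take $f(x;\theta)=\theta y(x)$, $\theta_0=0$ and $\eta\le1$. The iterates stay in $[-1,1]$ and $\E\theta_t\le1-\gamma$, so $\E\Ls_a(\theta_t)\ge\gamma^2/2$ for every $t$. Their proof uses $\|\nabla\Ls\|^2\ge(1-\gamma)\|\nabla\Ls_a\|^2+\gamma\|\nabla\Ls_b\|^2$, whereas convexity gives the reverse inequality.

\section{Main Results}
We begin with the first epoch, then locate the transition in $\gamma$, and finally consider longer training. Throughout, $c=1/34560$ and $j(\eps)=\lceil\log_2(2+2U(\theta_0)/\eps)\rceil$.

\subsection{Learning the clean labels first}
Although the clean loss does not tend to zero, it becomes small enough to control the prediction at almost every input.
\begin{thm}\label{thm:first}
Under Assumption~\ref{ass:1}, let $\eps\in(0,1]$, $\delta\in(0,1)$ and
\[
\eta\le\frac{c\,\eps^2}{(1+\gamma\kappa)^2\kappa L\log(3N/\delta)}.
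\]
With probability at least $1-\delta$, every $t$ with $13j(\eps)/(\eta\mu)\le t\le N$ satisfies
\begin{equation}\label{eq:first}
\|f(\cdot;\theta_t)-y\|_\infty\le U(\theta_t)\le\gamma\kappa+\eps.
\end{equation}
In particular, if $\gamma\kappa<1$, $j=j((1-\gamma\kappa)/2)$ and $\eta=13j/(\mu N)$, then
\begin{equation}\label{eq:exp}
\E\,\err(\theta_N)\le\Pr\big(\err(\theta_N)>0\big)\le3N\exp\left(-\frac{c(1-\gamma\kappa)^2\mu^2N}{208\,jG^2L}\right).
\end{equation}
\end{thm}
\noindent{\bf Remark.} The bound~\eqref{eq:first} corresponds to a floor $\gamma^2\kappa/2$ for $\Ls_a$. For smooth $\Ls_a$, the same floor in expectation follows from \citet{ajalloeian} with bias $\gamma G$. Combined with Lemma~\ref{lem:sup} below and Markov's inequality, their bound leaves a failure probability of $(\gamma\kappa)^2$ however large $N$ is. In~\eqref{eq:exp} this probability is exponentially small. As in \citet{pillaud}, the decay comes from uniform control of the predictor.

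The constant $\gamma\kappa$ cannot be lowered for any $\gamma\in(0,1)$ and $\kappa>1$; see the end of Section~\ref{sec:pfphase}. When $L=\mu$, $\kappa\ge2$ and $\gamma\kappa\le1/2$, the exponent in~\eqref{eq:exp} is optimal up to a factor $O(j)$. To see this, take two inputs $x',x''$ with $\P(x')=1/\kappa$, $f(x';\theta)=\theta$ and $f(x'';\theta)=y(x'')=1$. Here $G=1$ and $L=\mu=1/\kappa$. The sample may miss $x'$, so any learner fails with probability at least $\frac12(1-1/\kappa)^N$ for one of the two values of $y(x')$.

\subsection{Phase Transition at $\gamma=1/\kappa$}
Fix learning rates $\eta_N$ with $N\eta_N\to\infty$ and $\eta_N\log N\to0$. This includes the choice $\eta_N\asymp(\log N)/N$ of \citet{xu}. The worst-case limiting error of a random iterate of the first epoch is
\[
W(\gamma,\kappa)=\sup\ \limsup_{N\to\infty}\frac1N\sum_{t<N}\E\,\err(\theta_t),
\]
where the supremum is over all instances satisfying Assumption~\ref{ass:1} with $G^2/\mu=\kappa$. Put
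\[
\Phi(\gamma,\kappa)=\frac{\gamma^2(\kappa-1)}{\gamma^2(\kappa-1)+(1-\gamma)^2}.
\]
\begin{thm}\label{thm:phase}
For every $\kappa>1$,
\[
\begin{array}{ll}
W(\gamma,\kappa)=0&\text{if }\gamma<1/\kappa,\\[2pt]
W(\gamma,\kappa)=\Phi(\gamma,\kappa)&\text{if }1/\kappa<\gamma<1/\sqrt\kappa,\\[2pt]
W(\gamma,\kappa)\ge(1+\gamma)/2\quad&\text{if }\gamma\ge1/\sqrt\kappa.
\end{array}
\]
Moreover, let $\gamma>1/\kappa$ and $p<\min\{\Phi(\gamma,\kappa),(1+\gamma)/2\}$. There are a constant $C$ and an instance with one parameter and two inputs, satisfying Assumptions~\ref{ass:1} and~\ref{ass:2} with $G^2/\mu=\kappa$, for which $\err(\theta_0)=0$ and
\[
\Pr\big(\err(\theta_t)\ge p\text{ for all }C/\eta_N\le t\le T_N\big)\to1
\]
whenever $T_N\ge N$ and $\eta_N\log T_N\to0$.
\end{thm}
\noindent{\bf Remark.} Since $\Phi(1/\kappa,\kappa)=1/\kappa$, the transition is discontinuous. Above it, training can turn a perfect classifier into one with constant error, however large the sample. That uniform label noise can defeat loss minimization is known for convex potential boosters~\citep{long}. Here the clean labels can be fitted exactly and the clean loss has no spurious stationary point; the noise creates a bad local minimum. The threshold is a worst-case one. Models with more structure, such as those of \citet{li}, can tolerate more noise.

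\subsection{Training beyond the first epoch}
Once examples are reused, the mean of $g_t$ given the sample and $\theta_t$ is $\nabla\Lh(\theta_t)$. We compare this with $\nabla\Ls(\theta_t)$ using only the complexity of the predictors with small clean loss. With independent uniform signs $\sigma_i$, let
\[
\mathfrak R_N=\E\sup_{U(\theta)\le2}\frac1N\sum_{i=1}^N\sigma_if(x_i;\theta),\qquad
\Delta=8\mathfrak R_N+8\sqrt{\frac{\log(2/\delta)}N}.
\]
\begin{thm}\label{thm:dev}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $\delta\in(0,1)$ and suppose $\kappa\Delta\le1$. With probability at least $1-\delta$,
\[
\sup_{U(\theta)\le2}\Big|\Lh(\theta)-\Ls(\theta)-\frac\gamma2\Big|\le\Delta,\qquad
\sup_{U(\theta)\le1}\|\nabla\Lh(\theta)-\nabla\Ls(\theta)\|\le2\sqrt{(G^2+4\beta)\Delta}.
\]
\end{thm}
This auxiliary bound uses standard tools. Deducing closeness of gradients from closeness of values is an idea found in \citet{davis18}, and \citet{foster} bound gradient deviations directly. Its consequence is that reusing the data acts like raising the noise rate to
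\[
\gamma_N=\gamma+2\sqrt{(1+4\beta/G^2)\Delta}.
\]
\begin{thm}\label{thm:later}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $\delta\in(0,1)$, suppose $\gamma_N\kappa<1$, and put $\eps=(1-\gamma_N\kappa)/2$. Let $T\ge N$ and
\[
\frac{13j(\eps/2)}{\mu N}\le\eta\le\frac{c\,\eps^2}{16\kappa L\log(3T/\delta)}.
\]
With probability at least $1-3\delta$, every $t\in[N,T]$ satisfies $\err(\theta_t)=0$ and $y(x_i)f(x_i;\theta_t)\ge\eps$ for all $i$.
\end{thm}
\noindent{\bf Remark.} Thus no wrong label is memorized. For a fixed instance with $\mathfrak R_N\to0$ and any $\gamma<1/\kappa$, the theorem applies for large $N$ with $T=e^{\Omega(N)}$. The instance in Theorem~\ref{thm:phase} has two inputs, so it also has $\mathfrak R_N\to0$. Hence $1/\kappa$ is the exact threshold for later epochs too. Unlike Theorem~3 of \citet{xu}, the result needs no sparsity of the residuals, and its proof does not presuppose that the iterates remain in a good region.

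\medskip
Our last result shows that the complexity term cannot be dropped.
\begin{thm}\label{thm:mem}
Let $\kappa>1$ and $\gamma\in(0,1)$. There is $C=C(\kappa,\gamma)$ with the following property. For each $N\ge C$ there is an instance satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}, with $G^2/\mu=\kappa$, $\mu\ge1/2$, $G,L,\beta\le C$ and $f(\cdot;\theta_0)=0$, such that for each $\eta\in(0,1/4]$, with probability at least $1-2/N$,
\[
\err(\theta_t)\ge1-N^{-2}\qquad\text{for all }t\ge CN\eta^{-3}\log(N/\eta).
\]
\end{thm}
\noindent{\bf Remark.} Take $\gamma<1/\kappa$ and $\eta=N^{-1/2}$. By Theorems~\ref{thm:first} and~\ref{thm:mem}, with probability tending to one, the same run has testing error zero after one epoch and nearly one after $O(N^{3/2}\log N)$ epochs. \citet{vansover} separate the first epoch from later ones for nonsmooth convex losses. The present example is smooth, and its failure is caused by the wrong labels.

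\section{Proofs}
It is convenient to work with the residual $u(x;\theta)=1-y(x)f(x;\theta)$ and the variable $b_i=1-y(x_i)\yt_i\in\{0,2\}$. The latter is independent of $x_i$, with $\E b_i=\gamma$ and $\E b_i^2=2\gamma$. Then $g_t=(u-b_{i_t})\nabla u$, evaluated at $(x_{i_t};\theta_t)$, and $\err=\Pr(u\ge1)$. Also
\begin{equation}\label{eq:basic}
\Ls_a=\tfrac12\E u^2,\qquad \Ls=\tfrac12\E(u-\gamma)^2+\tfrac12\gamma(1-\gamma),\qquad
\|\nabla\Ls-\nabla\Ls_a\|=\gamma\|\E\nabla u\|\le\gamma G.
\end{equation}
Where $U>0$, the PL condition gives
\begin{equation}\label{eq:gradU}
\nabla\Ls_a=U\nabla U/\kappa,\qquad\|\nabla U\|\ge G.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:first}}
The first lemma rests on the quadratic growth of PL functions~\citep{karimi16}.
\begin{lem}\label{lem:sup}
For almost every $x$, we have $|u(x;\theta)|\le U(\theta)$ for all $\theta$.
\end{lem}
\begin{proof}
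Fix $\theta$ and $0<G'<G$, and let $z$ minimize the coercive function $U(z)+G'\|z-\theta\|$. If $U(z)>0$, then $\|\nabla U(z)\|\le G'$, contrary to~\eqref{eq:gradU}. So $u(\cdot;z)=0$ almost everywhere and $G'\|z-\theta\|\le U(\theta)$. Hence $|u(x;\theta)|\le GU(\theta)/G'$ almost everywhere. Let $G'\uparrow G$. A countable dense set of $\theta$ and continuity give a common null set.
\end{proof}

The second lemma serves for both the first and the later epochs. Since $\Ls_a$ is not assumed smooth, we use a Moreau envelope as potential, as \citet{davis19} do for weakly convex functions. We combine it with an exponential drift argument in the style of \citet{hajek}.
\begin{lem}\label{lem:drift}
Let $\zeta\ge0$, $A\ge1$, $\eps\in(0,1]$, $\delta\in(0,1)$ and $T\ge1$. Put
\[
U_*=\kappa(\gamma+\zeta/G),\qquad\psi=\max\{U-U_*,0\},\qquad\ell=\log(3T/\delta).
\]
Let $\theta_{t+1}=\theta_t-\eta g_t$ be any adapted sequence with $\theta_0$ fixed. Suppose that, whenever $t<T$ and $\psi(\theta_t)\le\max\{\eps,\frac32\psi(\theta_0)\}$,
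\begin{equation}\label{eq:oracle}
\|\E_tg_t-\nabla\Ls(\theta_t)\|\le\zeta,\qquad\|g_t\|\le G(U(\theta_t)+A),\qquad\E_t\|g_t\|^2\le\mu(U(\theta_t)+A)^2.
\end{equation}
Suppose $\eta\le4c\eps^2/((A+U_*)^2\kappa L\ell)$, and let $j\ge0$ be an integer with $2^{-j}\psi(\theta_0)\le\eps/2$. Then, with probability at least $1-\delta$, $\psi(\theta_t)\le\eps$ for all $13j/(\eta\mu)\le t\le T$.
\end{lem}
\begin{proof}
Write $J=\kappa L$, so that $G^2=\kappa\mu\le J$.

{\it Step 1: $\psi$ is $3\sqrt J$-Lipschitz.} By smoothness and~\eqref{eq:basic}, $\|\nabla\Ls\|^2\le2L(\Ls-\inf\Ls)\le L\,\E(u-\gamma)^2$. Therefore $\|\nabla\Ls_a\|\le\sqrt L(U/\sqrt\kappa+\gamma)+\gamma G$. Where $\psi>0$ we have $U>\gamma\kappa$, so
\[
\|\nabla\psi\|=\frac\kappa U\|\nabla\Ls_a\|\le\sqrt J+\frac{\gamma\kappa}U(\sqrt L+G)\le3\sqrt J.
\]
Since $\psi$ is continuous and vanishes elsewhere, the claim follows.

{\it Step 2: the envelope.} Fix $h$ with $\eps/3\le h\le\max\{\eps/3,\psi(\theta_0)/2\}$. Let $\rho=h/(22J)$ and
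\[
M(\theta)=\min_z\Big\{\psi(z)+\frac{\|z-\theta\|^2}{2\rho}\Big\}.
\]
By Step 1, $M\le\psi\le M+9J\rho/2\le M+h/4$. Let $z$ attain the minimum at $\theta_t$, and put $v=(\theta_t-z)/\rho$. Moving $z$ slightly toward $\theta_t$ shows that $\|v\|\le3\sqrt J$. Using the same $z$ at $\theta_{t+1}$ gives
\[
M(\theta_{t+1})-M(\theta_t)\le Y_1+Y_2,\qquad Y_1=-\eta\langle v,g_t\rangle,\qquad Y_2=11J\eta^2\|g_t\|^2/h.
\]

{\it Step 3: one iteration.} Suppose $\psi(\theta_t)\le3h$. Put $B=A+U_*+3h$, $c_1=1/240$ and $\lambda=8\ell/h$. Then $\|g_t\|\le GB$ and $\E_t\|g_t\|^2\le\mu B^2$. As $3\le B/h\le6(A+U_*)/\eps$, the bound on $\eta$ yields
\begin{equation}\label{eq:small}
\eta J\ell B^2\le c_1h^2,\qquad3\eta JB\le c_1h/\ell.
\end{equation}
Hence $|Y_1|\le3\eta JB\le c_1h/\ell$ and $Y_2\le11(\eta JB)^2/h\le c_1h/\ell$. In particular $\lambda|Y_1+Y_2|\le1$. If $M(\theta_t)<h/2$, it follows that $e^{\lambda M(\theta_{t+1})}\le3e^{4\ell}$.

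Now suppose $M(\theta_t)\ge h/2$. Then
\[
\psi(z)-J\rho=M(\theta_t)-\rho\|v\|^2/2-J\rho\ge h/2-11J\rho/2=h/4.
\]
So $\psi$ is differentiable at $z$, $v=\nabla U(z)$, and $\|v\|\ge G$. We obtain
\begin{align*}
\langle v,\E_tg_t\rangle&\overset{(a)}\ge\langle v,\nabla\Ls_a(z)\rangle-(\gamma G+\zeta+L\rho\|v\|)\|v\|\\
&\overset{(b)}\ge\frac{\|v\|^2}\kappa\big(U(z)-U_*-J\rho\big)\ge\frac{h\|v\|^2}{4\kappa},
\end{align*}
where (a) follows from~\eqref{eq:oracle}, the Lipschitz continuity of $\nabla\Ls$ and~\eqref{eq:basic}, and (b) from~\eqref{eq:gradU}. Put $D=\eta h\|v\|^2/\kappa\ge\eta h\mu$. Then $\E_tY_1\le-D/4$, and~\eqref{eq:small} gives
\begin{gather*}
\E_tY_2\le11J\eta^2\mu B^2/h\le11c_1D,\qquad
\lambda\E_tY_1^2\le8\ell\eta^2\|v\|^2\mu B^2/h\le8c_1D,\\
\lambda\E_tY_2^2\le8c_1\E_tY_2\le c_1D.
\end{gather*}
Since $e^s\le1+s+s^2$ for $|s|\le1$,
\[
\E_te^{\lambda(Y_1+Y_2)}\le1-\lambda D(1/4-29c_1)\le1-\lambda D/8\le e^{-\ell\eta\mu}.
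\]
Together, the two cases show that whenever $\psi(\theta_t)\le3h$,
\begin{equation}\label{eq:drift}
\E_te^{\lambda M(\theta_{t+1})}\le e^{-\ell\eta\mu}e^{\lambda M(\theta_t)}+3e^{4\ell}.
\end{equation}

{\it Step 4: one stage.} Let $K=\lceil12/(\eta\mu)\rceil\le13/(\eta\mu)$. Consider $K$ consecutive iterations starting at a point with $\psi\le2h$. Condition on the past and count time from that point. Call the stage successful if $\psi\le3h$ throughout and $\psi\le h$ at its end. Let $\tau$ be the first time at which $\psi>3h$. Iterating~\eqref{eq:drift} gives
\[
\E\big[e^{\lambda M(\theta_t)}\one_{\{\tau\ge t\}}\big]\le e^{16\ell-\ell\eta\mu t}+3te^{4\ell}.
\]
If $\psi>3h$ then $\lambda M>22\ell$, and if $\psi>h$ then $\lambda M>6\ell$. By Markov's inequality and $t\le T\le e^\ell$,
\[
\Pr(\tau=t)\le4e^{-2\ell},\qquad\Pr(\tau\ge K,\ \psi(\theta_K)>h)\le4Ke^{-2\ell}.
\]
So a stage fails with probability at most $8e^{-2\ell}$ times its length. This also holds for a last stage cut short at time $T$, of which we require only $\psi\le3h$.

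{\it Step 5: all stages.} Use $h_i=\max\{2^{-i-1}\psi(\theta_0),\eps/3\}$ in stage $i=0,1,\dots$. We have $\psi(\theta_0)\le2h_0$ and $h_i\le2h_{i+1}$, so each success supplies the starting condition for the next stage. All stages succeed except with probability $8Te^{-2\ell}\le\delta$. For $i\ge j$ we have $3h_i=\eps$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
In the first epoch $\E_tg_t=\nabla\Ls(\theta_t)$, and Lemma~\ref{lem:sup} gives $\|g_t\|\le G(U(\theta_t)+2)$. Moreover, at every $\theta$,
\begin{equation}\label{eq:second}
G^2\E(u-b)^2\le G^2\big(U/\sqrt\kappa+\sqrt{2\gamma}\big)^2\le\mu(U+1+\gamma\kappa)^2.
\end{equation}
Thus~\eqref{eq:oracle} holds with $\zeta=0$ and $A=2+\gamma\kappa$. Lemma~\ref{lem:drift} with $T=N$ and Lemma~\ref{lem:sup} give~\eqref{eq:first}. For~\eqref{eq:exp}, take $\eps=(1-\gamma\kappa)/2$ and let $\delta$ be the right side of~\eqref{eq:exp}, which we may assume is below one. The condition on $\eta$ holds because $(1+\gamma\kappa)^2\le4$, and $U(\theta_N)<1$ implies $\err(\theta_N)=0$.
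\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}\label{sec:pfphase}
\begin{proof}
If $\gamma\kappa<1$, apply Theorem~\ref{thm:first} with $\eps=(1-\gamma\kappa)/2$ and $\delta=1/N$. With probability $1-1/N$, only $O(1/\eta_N)=o(N)$ iterates have positive error. Hence $W=0$.

From now on $\gamma\kappa>1$. Define
\[
\nu(p)=p+\frac{(p-\gamma)^2}{1-p}=\gamma^2+(1-\gamma)^2\frac p{1-p}.
\]
This function is strictly increasing, with $\nu(\gamma)=\gamma$, $\nu(\Phi)=\gamma^2\kappa$ and $\nu((1+\gamma)/2)=1$. So $\Phi>\gamma$, and $\Phi<(1+\gamma)/2$ exactly when $\gamma<1/\sqrt\kappa$. Write $r=(\E u^2)^{1/2}$.

{\it Upper bound.} Let $\Phi<p\le(1+\gamma)/2$ and $\nu=\nu(p)$. We claim that
\begin{equation}\label{eq:land}
\err(\theta)\ge p\quad\Longrightarrow\quad\|\nabla\Ls(\theta)\|\ge\frac{\sqrt\mu}2\big(\sqrt\nu-\gamma\sqrt\kappa\big)>0.
\end{equation}
Fix such a $\theta$. Then $r\ge\sqrt p$, so $\nabla\Ls_a\ne0$. Let $\mathbf n=\nabla\Ls_a/\|\nabla\Ls_a\|$ and $v(x)=\langle\nabla u(x;\theta),\mathbf n\rangle/G\in[-1,1]$. Put
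\[
w=\E[uv]=\frac{\|\nabla\Ls_a\|}G\ge\frac r{\sqrt\kappa},\qquad
\xi=w-\gamma\E v=\frac{\langle\nabla\Ls,\mathbf n\rangle}G.
\]
Choose an event $\mathcal A\subseteq\{u\ge1\}$ of probability exactly $p$, adding an independent uniform variable to the probability space if necessary. Let $\lambda=(p-\gamma)/(1-p)\in[0,1]$, and note that
\[
\lambda\le p(1+\lambda)=\nu+\lambda\gamma.
\]
Let $k=1$ on $\mathcal A$ and $k=-\lambda v$ elsewhere. Then $\E k^2\le\nu$ and $k+\lambda v=(1+\lambda v)\one_{\mathcal A}\ge0$. Since $u\ge1$ on $\mathcal A$ and $v\le1$,
\[
\E[u(k+\lambda v)]\ge\E[(1+\lambda v)\one_{\mathcal A}]\ge p(1+\lambda)-\lambda(1-\E v)\ge p(1+\lambda)\E v.
\]
By Cauchy--Schwarz and $\E v=(w-\xi)/\gamma$,
\[
r\sqrt\nu\ge\E[uk]\ge p(1+\lambda)\frac{w-\xi}\gamma-\lambda w=\frac{\nu w-p(1+\lambda)\xi}\gamma.
\]
Thus $p(1+\lambda)\xi\ge r\sqrt\nu(\sqrt\nu-\gamma\sqrt\kappa)/\sqrt\kappa$. Now $r\sqrt\nu\ge p$, $1+\lambda\le2$ and $\|\nabla\Ls\|\ge G\xi$ give~\eqref{eq:land}.

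It remains to show that most iterates have a small gradient. From $\sqrt\mu\,r\le\|\nabla\Ls\|+\gamma G$ we get, for $t<N$,
\[
\E_t\|g_t\|^2\le2G^2r(\theta_t)^2+4\gamma G^2\le4\kappa\|\nabla\Ls(\theta_t)\|^2+4G^2(\kappa\gamma^2+\gamma).
\]
For $\eta_N\le1/(4\kappa L)$, smoothness therefore gives
\[
\E_t\Ls(\theta_{t+1})\le\Ls(\theta_t)-\tfrac12\eta_N\|\nabla\Ls(\theta_t)\|^2+2\eta_N^2LG^2(\kappa\gamma^2+\gamma).
\]
Summing over $t$,
\[
\frac1N\sum_{t<N}\E\|\nabla\Ls(\theta_t)\|^2\le\frac{2\Ls(\theta_0)}{N\eta_N}+4\eta_NLG^2(\kappa\gamma^2+\gamma)\to0.
\]
By~\eqref{eq:land} and Markov's inequality, $\frac1N\sum_{t<N}\Pr(\err(\theta_t)\ge p)\to0$. So $W\le p$, and we let $p\downarrow\Phi$.

{\it Lower bound: the instance.} We may assume $\gamma<p<\min\{\Phi,(1+\gamma)/2\}$. For $\lambda\in(0,1)$ put $s_1=p-(1-p)\lambda$ and $r_1=(p+(1-p)\lambda^2)^{1/2}$. At $\lambda=(p-\gamma)/(1-p)$ we have $s_1=\gamma$ and $r_1^2=\nu(p)<\gamma^2\kappa$. Fix a slightly larger $\lambda<1$, so that
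\[
r_1/\sqrt\kappa<s_1<\gamma.
\]
For small $\alpha>0$, let $q(0)=0$, let $q'=-\lambda$ on $(-\infty,1-3\alpha]$ and $q'=1$ on $[1-2\alpha,\infty)$, and interpolate $q'$ linearly in between. Take inputs $x',x''$ of probabilities $p,1-p$ with any labels, and define $f=y(1-u)$ by
\[
u(x';\theta)=\theta,\qquad u(x'';\theta)=q(\theta).
\]
Write $s(\theta)=\E u$. On $[1-3\alpha,1]$ we have $(\theta,q(\theta))=(1,-\lambda)+O(\alpha)$. So we can fix $\alpha\in(0,1/3)$ such that
\begin{equation}\label{eq:turn}
q<0\quad\text{and}\quad r/\sqrt\kappa<s<\gamma\qquad\text{on }[1-3\alpha,1].
\end{equation}
We can take $G=1$. Both $q'$ and $\Ls'$ are Lipschitz, since $q'$ is constant on each side of a compact interval on which it is linear. The PL condition with $\mu=1/\kappa$ says that $|r'|\ge1/\sqrt\kappa$ where $r>0$. We check it on three intervals.
\begin{itemize}
\item For $\theta\le1-3\alpha$, we have $r=r_1|\theta|$ and $r_1^2\ge p>\gamma>1/\kappa$.
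\item On $[1-3\alpha,1]$, we have $rr'=p\theta+(1-p)qq'\ge s>r/\sqrt\kappa$ by~\eqref{eq:turn}.
\item For $\theta\ge1$, we have $r'=s/r$. This ratio is nondecreasing, because $s>0$ increases while $r^2-s^2$ is constant.
\end{itemize}

{\it Lower bound: the dynamics.} Start at $\theta_0=1-\alpha$, where both residuals are below one and the error is zero. Let $\theta^\circ=1+\gamma-s(1)>1$, so that $s(\theta^\circ)=\gamma$. While $\theta_t\ge1-2\alpha$, we have $g_t=\theta_t-\theta^\circ+\xi_t$ with $\xi_t=u(x_{i_t};\theta^\circ)-b_{i_t}$. Up to and including the first exit from this half-line,
\[
\theta_t=\theta^\circ-(1-\eta_N)^t(\theta^\circ-\theta_0)-Z_t,\qquad Z_t=\eta_N\sum_{k<t}(1-\eta_N)^{t-1-k}\xi_k.
\]
The $\xi_k$ are bounded. For $k<N$ they are independent and centered. For $k\ge N$ they are independent given the sample, with a common mean that tends to zero in probability. The weights in $Z_t$ have sum at most $1$ and sum of squares at most $\eta_N$. Apply Hoeffding's inequality to each of the two parts and take a union bound over $t$. Since $\eta_N\log T_N\to0$, this shows that $\max_{t\le T_N}|Z_t|\to0$ in probability.

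If this maximum is below $\min\{\alpha,(\theta^\circ-1)/2\}$, there is no exit, and $\theta_t>1$ for $C/\eta_N\le t\le T_N$ with $C=\log(2(\theta^\circ-\theta_0)/(\theta^\circ-1))$. At these times $x'$ is misclassified. This proves the last assertion. Taking $T_N=N$ gives $W\ge\min\{\Phi,(1+\gamma)/2\}$.
\end{proof}

The same construction shows that~\eqref{eq:first} is sharp for every $\gamma\in(0,1)$. Build the instance for a noise rate $\gamma'\in(1/\kappa,1)$, put $a=\gamma/\gamma'$, and replace $u(x;\theta)$ by $a\,u(x;\theta/a)$ and $\theta_0$ by $a\theta_0$. This preserves $G$ and $\mu$. At noise rate $\gamma$, the argument above shows that $\theta_N\to a\theta^\circ$ in probability. There the residual at $x'$ exceeds $a$, and $a\to\gamma\kappa$ as $\gamma'\downarrow1/\kappa$.

\subsection{Proof of Theorem~\ref{thm:dev}}
\begin{proof}
Let $H=\Lh-\Ls-\gamma/2$. On $\{U\le2\}$, Lemma~\ref{lem:sup} gives $|f-\yt|\le4$. So the loss of an example lies in $[0,8]$ and is $4$-Lipschitz in $f$. Symmetrization costs a factor $2$, and composition with $4$-Lipschitz functions multiplies a Rademacher average by at most $4$~\citep{ledoux}. Hence $\E\sup_{U\le2}(\pm H)\le8\mathfrak R_N$. Changing one example changes either supremum by at most $8/N$, so McDiarmid's inequality gives the first bound.

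Assume that bound holds and let $U(\theta)\le1$. Put $S=G^2+4\beta$ and $h=\sqrt{\Delta/S}$. The function $U$ is $\sqrt\kappa G$-Lipschitz and $\sqrt\kappa Gh\le\sqrt{\kappa\Delta}\le1$. So the ball of radius $h$ about $\theta$ lies in $\{U\le2\}$. On this ball $(f-\yt)\nabla f$ is $S$-Lipschitz, and hence $\nabla H$ is $2S$-Lipschitz. For every unit vector $v$,
\[
2h|\langle\nabla H(\theta),v\rangle|\le|H(\theta+hv)-H(\theta-hv)|+2Sh^2\le4\Delta.
\]
Therefore $\|\nabla H(\theta)\|\le2\sqrt{S\Delta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:later}}
\begin{proof}
The condition $\gamma_N\kappa<1$ implies $\kappa\Delta\le1$. Apply Theorem~\ref{thm:dev}, and Theorem~\ref{thm:first} with $\eps/2$. With probability at least $1-2\delta$, both deviation bounds hold and $U(\theta_N)\le\gamma\kappa+\eps/2$. Condition on such a sample, which determines $\theta_N$.

For $t\ge N$ we now have $\E_tg_t=\nabla\Lh(\theta_t)$. If $U(\theta_t)\le1$, then by~\eqref{eq:second} and $G^2\Delta\le\mu$,
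\[
\E_t\|g_t\|^2\le2G^2\Lh(\theta_t)\le\mu(U(\theta_t)+1+\gamma\kappa)^2+2G^2\Delta\le\mu(U(\theta_t)+2+\gamma\kappa)^2.
\]
So~\eqref{eq:oracle} holds on $\{U\le1\}$ with $A=2+\gamma\kappa$ and $\zeta=2\sqrt{(G^2+4\beta)\Delta}$. For these values $U_*=\gamma_N\kappa=1-2\eps$, $A+U_*\le4$ and $\psi(\theta_N)\le\eps/2$. Also $\psi\le\eps$ implies $U\le1-\eps$. Apply Lemma~\ref{lem:drift} from time $N$ with $j=0$. With conditional probability at least $1-\delta$, it gives $U(\theta_t)\le1-\eps$ for all $t\in[N,T]$. By Lemma~\ref{lem:sup}, $y(x)f(x;\theta_t)\ge\eps$ outside a fixed null set, which almost surely contains no training input.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mem}}
\begin{proof}
The model has one shared parameter and one private parameter for each input. Each correctly labeled example will use its private parameter to detach itself from the shared one, which is then driven by the wrong labels.

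{\it The instance.} Fix $\omega\in(0,1/2]$ with $(1+11\omega)^2<\kappa$, and choose smooth functions on $\R$ as follows:
\begin{itemize}
\item $\phi$ has values in $[-2,\omega]$, $0\le\phi'\le1$, $\phi(s)=s$ on $[-1,0]$, and $\phi'=0$ outside $(-2,1/2)$;
\item $h$ has compact support, $h(a)=a$ on $[-2,2]$, $|h|\le3$ and $-\omega\le h'\le1$;
\item $\chi$ has values in $[0,1]$, $|\chi'|\le2$, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
\end{itemize}
Let $\P$ be uniform on $N^3$ inputs with any labels. For $\theta=(a,w)\in\R\times\R^{N^3}$ and $v=\omega w$, put
\[
u(x;\theta)=a+h(a)k_x,\qquad k_x=\chi(\|v\|^2/N)\,\phi(v_x),\qquad\theta_0=(1,0).
\]
Then $f(\cdot;\theta_0)=0$. We have $-1\le\partial_au\le1+2\omega$, and $\|\nabla_wu\|\le9\omega$ for $N\ge36$. So $\|\nabla u\|\le1+11\omega$. The Hessian of $u$ is bounded in operator norm independently of $N$. It vanishes unless $a$ lies in the support of $h$, where $u$ is bounded. Hence $\beta$ and $L$ can be chosen depending only on $\omega$.

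Since $|\phi(s)|\le|s|$, we have $(\E k_x^2)^{1/2}\le\epsilon_N:=\sqrt2/N$. Using $|h(a)|\le|a|$ and $|h'|\le1$,
\[
\sqrt{2\Ls_a}\le|a|(1+\epsilon_N),\qquad|\partial_a\Ls_a|=|\E(a+hk_x)(1+h'k_x)|\ge|a|(1-2\epsilon_N-\epsilon_N^2).
\]
Thus $\min\Ls_a=0$ and the PL condition holds with $\mu=1-O(1/N)$. For large $N$ we may take $G=\sqrt{\kappa\mu}$.

{\it An invariant region.} For large $N$, with probability at least $1-1/N$, the training inputs are distinct and the fraction $q$ of examples with $b_i=2$ is at least $\gamma/4$. Condition on such a sample. We claim that SGD stays in the region where
\[
0<a\le2,\qquad v_{x_i}\in[-1,0]\ \text{ if }b_i=0,\qquad v_{x_i}\in[0,1]\ \text{ if }b_i=2,
\]
and all other coordinates of $v$ are zero. There $\|v\|^2\le N$, so $\chi=1$ and $\chi'=0$, and $u(x_i;\theta)=az_i$ with $z_i=1+\phi(v_{x_i})$. A step on example $i$ changes only $a$ and $v_{x_i}$. If $b_i=0$, the new values are
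\begin{equation}\label{eq:clean}
a^+=(1-\eta z_i^2)a,\qquad z_i^+=(1-\eta\omega^2a^2)z_i,
\end{equation}
which remain in the region. If $b_i=2$, then $z_i\in[1,3/2]$ and
\begin{equation}\label{eq:wrong}
a^+=(1-\eta z_i^2)a+\eta z_i^2\cdot\frac2{z_i},\qquad v_{x_i}^+=v_{x_i}+\eta\omega^2a\,\phi'(v_{x_i})(2-az_i).
\end{equation}
Here $a^+$ is a convex combination of $a$ and $2/z_i\in[4/3,2]$. Since $-2v_{x_i}\le2-az_i\le2$, the change in $v_{x_i}$ lies in $[-v_{x_i}/4,1/4]$, and it is zero if $v_{x_i}\ge1/2$. This proves the claim.

{\it The correctly labeled examples detach.} Fix $i$ with $b_i=0$. By~\eqref{eq:clean}, $z_i\in[0,1]$ never increases. By~\eqref{eq:wrong}, $a\ge2\eta$ just after a step on a wrong label. If example $i$ comes next, $z_i$ is multiplied by at most $1-4\omega^2\eta^3$. After the first epoch, each disjoint pair of consecutive steps has this form independently with probability $q/N$. With $\alpha=\gamma\omega^2\eta^3/N$, it follows that
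\[
\E z_i(t)^2\le\E z_i(t)\le e^{-\alpha n}\qquad\text{for all integers }n\ge0\text{ and }t\ge N+2n.
\]

{\it The shared parameter passes one.} Let $D_t=\max\{4/3-a_t,0\}$. A step on a wrong label multiplies $D_t$ by at most $1-\eta$. A step on a correct label $i$ increases it by at most $2\eta z_i^2$. So for $t\ge N+2n$,
\[
\E D_{t+1}\le(1-q\eta)\E D_t+2\eta e^{-\alpha n}.
\]
As $q\eta\ge\alpha$, we get $\E D_t\le(4/3+2/q)e^{-\alpha n}\le10e^{-\alpha n}/\gamma$ for $t\ge N+3n$. By Markov's inequality, $\Pr(a_t\le1)\le3\E D_t$. Summing over $t$,
\[
\Pr(a_t\le1\text{ for some }t\ge N+3n)\le\frac{90}\gamma\sum_{n'\ge n}e^{-\alpha n'}\le\frac{180}{\gamma\alpha}e^{-\alpha n}.
\]
This is at most $1/N$ for $n=\lceil\alpha^{-1}\log(180N/(\gamma\alpha))\rceil$, and then $N+3n\le CN\eta^{-3}\log(N/\eta)$. Every unseen input has residual $a_t$, so it is misclassified when $a_t>1$. The unseen inputs have total probability $1-N^{-2}$.
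\end{proof}

\section{Conclusions}
Under the PL condition on the clean loss, SGD on the square loss is guaranteed to recover the clean classifier when $\gamma<\mu/G^2$, and it can fail at every larger noise rate. We determined the worst-case error up to $\gamma=\sqrt\mu/G$. Longer training keeps the same threshold for smooth models of small complexity, while richer models can overfit at any positive noise rate. We have not determined $W$ at $\gamma=1/\kappa$ or its exact value for $\gamma\ge1/\sqrt\kappa$. It also remains open whether the upper bound $\Phi$ holds for the last iterate as well as for a random one.

\begin{thebibliography}{99}
\bibitem[Ajalloeian and Stich(2020)]{ajalloeian} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem[Arpit et~al.(2017)]{arpit} D.~Arpit et al. A closer look at memorization in deep networks. In \emph{ICML}, 2017.
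\bibitem[Davis and Drusvyatskiy(2018)]{davis18} D.~Davis and D.~Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590, 2018.
\bibitem[Davis and Drusvyatskiy(2019)]{davis19} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29, 2019.
\bibitem[Demidovich et~al.(2023)]{demidovich} Y.~Demidovich, G.~Malinovsky, I.~Sokolov, and P.~Richt\'arik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.
\bibitem[Foster et~al.(2018)]{foster} D.~J. Foster, A.~Sekhari, and K.~Sridharan. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059, 2018.
\bibitem[Frei et~al.(2022)]{frei} S.~Frei, N.~S. Chatterji, and P.~L. Bartlett. Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. arXiv:2202.05928, 2022.
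\bibitem[Hajek(1982)]{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14, 1982.
\bibitem[Kar et~al.(2026)]{kar} A.~Kar, S.~Chandak, R.~Singh, E.~Moulines, S.~Bhatnagar, and N.~Bambos. High-probability bounds for SGD under the Polyak--\L ojasiewicz condition with Markovian noise. arXiv:2603.14514, 2026.
\bibitem[Karimi et~al.(2016)]{karimi16} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. In \emph{ECML PKDD}, 2016.
\bibitem[Karimi et~al.(2026)]{karimi26} H.~Karimi, J.~Nutini, and M.~Schmidt. The Polyak--\L ojasiewicz paper: A 10-year retrospective. arXiv:2611.17745, 2026.
\bibitem[Ledoux and Talagrand(1991)]{ledoux} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Li et~al.(2020)]{li} M.~Li, M.~Soltanolkotabi, and S.~Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. In \emph{AISTATS}, 2020.
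\bibitem[Liu et~al.(2020)]{liu} S.~Liu, J.~Niles-Weed, N.~Razavian, and C.~Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. In \emph{NeurIPS}, 2020.
\bibitem[Long and Servedio(2010)]{long} P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78, 2010.
\bibitem[Madden et~al.(2024)]{madden} L.~Madden, E.~Dall'Anese, and S.~Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem[Nitanda and Suzuki(2019)]{nitanda} A.~Nitanda and T.~Suzuki. Stochastic gradient descent with exponential convergence rates of expected classification errors. In \emph{AISTATS}, 2019.
\bibitem[Pillaud-Vivien et~al.(2018)]{pillaud} L.~Pillaud-Vivien, A.~Rudi, and F.~Bach. Exponential convergence of testing error for stochastic gradient methods. In \emph{COLT}, 2018.
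\bibitem[Tong et~al.(2026)]{tong} Q.~Tong, M.~Ikeda, and R.~Kawasumi. High-probability guarantees for SGD under $\beta$-heavy-tailed gradient noise. arXiv:2609.32195, 2026.
\bibitem[Vansover-Hager et~al.(2025)]{vansover} S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
\bibitem[Xu et~al.(2021)]{xu} Y.~Xu, Q.~Qian, H.~Li, and R.~Jin. A theoretical analysis of learning with noisily labeled data. arXiv:2104.04114, 2021.
\bibitem[Zhang et~al.(2017)]{zhang} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals. Understanding deep learning requires rethinking generalization. In \emph{ICLR}, 2017.
\end{thebibliography}

\end{document}
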